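# SECOND-ORDER SUFFICIENCY AT FEASIBLE POINTS IN NONSMOOTH PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chaney's sufficiency theorem for a locally Lipschitzian function on a closed set $S\subseteq R^n$ tests generalized gradients at infeasible as well as feasible points. We determine, for every closed set, the worst-case cost of omitting the infeasible points from its second-order hypothesis. The cost is governed by a geometric quantity, the drift of $S$. When the cones in the theorem are rays and the drift is finite, the modulus of quadratic growth drops by at most the drift times the Lipschitz modulus. This bound is attained, and no other cones do better. When the drift is infinite there is no bound. Thus the infeasible points can be omitted, for some choice of cones, exactly when the drift vanishes. The same bound holds for convex subcones of the Clarke tangent cone, provided that $S$ lies in a $C^2$ manifold having the dimension of that cone. For semialgebraic sets, the drift vanishes if and only if the chords of length $r$ issuing from the base point stay within $o(r^2)$ of $S$.

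## 1. Introduction.

Let $S$ be a closed set in $R^n$ which contains the origin, and let $f$ be Lipschitzian near the origin. We are concerned with conditions under which $0$ is a local solution of

$$\text{P:}\qquad \text{Minimize } f(x) \text{ subject to } x\in S.$$

Chaney [**1**, Theorem 2.5] gave a general condition of this kind. It involves an auxiliary function $g$ and a family of convex cones, and its second-order part is a lower bound for quotients $w_k\cdot x_k/|x_k|^2$, where $x_k\to0$ and $w_k$ is a generalized gradient of $g$ at $x_k$. The points $x_k$ are not required to be feasible. He showed by an example [**1**, 2.11] that the theorem becomes false if only feasible points are tested. We ask here on which sets the feasible points do suffice, and how much is lost on the others.

To each tangent direction $d$ we attach a number $\kappa(d)\in[0,\infty]$, the *drift* of $S$. It measures how much nonradial motion is needed to reach the points of $S$ in that direction along paths which lie almost entirely in $S$. Suppose that $\kappa(d)$ is finite, that the cones are rays, and that $g$ has Lipschitz modulus $\ell$. We prove that the modulus of quadratic growth drops by at most $\ell\kappa(d)$ (Theorem 2.7). Conversely, on every closed set some function loses exactly this amount, whatever cones are used (Theorem 2.9). The sets on which feasible points suffice, for some choice of cones, are therefore those of zero drift (Corollary 2.10).

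The same estimate holds for convex subcones of the Clarke tangent cone when $S$ lies in a $C^2$ manifold having the dimension of that cone. A $C^1$ manifold is not enough. The case $S=R^n$ of this estimate gives Chaney's theorem in full. In §3 we show that, for semialgebraic sets and for a class of tangentially regular sets, the drift is comparable to the distance between $S$ and its chords. In §4 we compute it for $C^2$ constraints with independent gradients. Chaney's example turns out to attain our bound.

The closest earlier results which use only feasible points belong to the Minty variational principle, and they assume that $S$ is star-shaped; see Crespi, Ginchev and Rocca [**5**], and Khanh and Lara [**11**] for quadratic growth on such sets. Star-shaped sets have zero drift. Chaney's sufficient conditions have been simplified and extended by Studniarski [**14**] and by Huang and Ng [**9**]. The subgradient tests of Drusvyatskiy and Ioffe [**7**] and of Chieu, Hien, Nghia and Tuan [**2**] apply to P after the indicator function of $S$ is added to $f$, so that normals to $S$ enter the vectors being tested. For smooth objectives, Christof and Wachsmuth [**3**] add to the Hessian a curvature term for a general set. We know of no earlier description of the sets on which Chaney's test may be confined to feasible points. That gradients on an irregular set need not control the values on it goes back to Whitney [**15**].

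The proofs differ from that in [**1**], which applies a multiplier rule to a sequence of perturbed problems. For rays, we integrate along paths of nearly least drift. Other cones are reduced to rays by a one-sided form of the familiar Lipschitz regularization by infimal convolution [**8**]. For the converse, the least drift itself is turned into an objective function. Here we use the classical idea that a least-cost function is a maximal subsolution of a Hamilton–Jacobi inequality [**12**].

We write $\hat x=x/|x|$, and $x\to_d0$ means that $x\to0$ and $\hat x\to d$. We put

$$U(d,\rho)=\{x:0<|x|<\rho,\ |\hat x-d|<\rho\}.$$

The distance to $S$ is $d_S$. The contingent cone and the Clarke tangent cone of $S$ at $0$ are $K$ and $T$, and $S$ is *tangentially regular* if $K=T$. For a closed convex cone $C$, we put $C^*=\{w:w\cdot c\ge0\text{ for all }c\in C\}$. The ray through $y$ is $R_+y$. A *path* is an absolutely continuous map from a compact interval into $R^n$.

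## 2. The main theorem and its converse.

**2.1 Remark.** We use the basic calculus of the Clarke subdifferential $\partial$ [**4**, Chapter 2], including Lebourg's mean value theorem, and the following facts.

(a) The set $\partial h(x)$ is the convex hull of the limits of gradients of $h$ at points tending to $x$. The multifunction $\partial h$ is locally bounded and has closed graph. We put $\operatorname{lip}h=\max\{|w|:w\in\partial h(0)\}$. Every larger number is a Lipschitz constant for $h$ near $0$.

(b) If $\gamma$ is a path, then for almost every $t$ there is $w\in\partial h(\gamma(t))$ with $(h\circ\gamma)'(t)=w\cdot\gamma'(t)$.

(c) If $F(y,v)$ is nonnegative, lower semicontinuous, and convex in $v$, then $\int_0^1F(\gamma,\gamma')\,dt$ is lower semicontinuous along uniformly convergent sequences of paths having a common Lipschitz constant [**10**].

As in [**1**], $\partial_dh(0)$ is the set of limits of sequences $w_k\in\partial h(x_k)$ with $x_k\to_d0$. We let $L(f)$ be the cone generated by the unit vectors $d$ such that $v\cdot d\le0$ for some $v\in\partial_df(0)$. An *auxiliary function* is a function $g$, Lipschitzian near $0$, with $g(0)=f(0)$ and $g\le f$ on $S$ near $0$.

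**2.2 Definition.** Let $C$ be a closed convex cone and let $\mu$ be real. A function $g$, Lipschitzian near $0$, *passes the test* $(S,C,\mu)$ if:

(a) $w\cdot d\ge0$ for every unit vector $d\in C$ and every $w\in\partial_dg(0)$;

(b) $\limsup w_k\cdot x_k/|x_k|^2>\mu$ whenever $x_k\in S$, $x_k\to_d0$ for some $d\in C$, $w_k\in\partial g(x_k)$, and $\{w_k\}$ converges to a point of $C^*$.

In this language Chaney's theorem reads as follows. Let $g$ be an auxiliary function and let $m\ge0$. Suppose that, for each unit vector $d\in K\cap L(f)$, the function $g$ passes the test $(R^n,C(d),m)$, where $C(d)$ is a closed convex cone containing $d$. Then $f(x)\ge f(0)+(m/2)|x|^2$ for all $x\in S$ near $0$.

The *feasible form* of the theorem is the same assertion with $(S,C(d),m)$ in place of $(R^n,C(d),m)$. This is the assertion refuted in [**1**, 2.11]. The first-order hypothesis (a) is the same in both forms.

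**2.3 Definition.** Put $a(y,v)=\operatorname{dist}(v,R_+y)$ for $y\ne0$, and $a(0,v)=0$. For a path $\gamma$ and $\varepsilon>0$, let

$$A(\gamma)=\int a(\gamma,\gamma')\,dt,\qquad E(\gamma)=\int_{\{\gamma\notin S\}}|\gamma'|\,dt,\qquad J_\varepsilon=A+\varepsilon E.$$

Let $\Delta_\varepsilon(x)$ be the infimum of $J_\varepsilon$ over all paths from $0$ to $x$. For a unit vector $d\in K$, put

$$\kappa_\varepsilon(d)=\limsup_{x\to_d0,\ x\in S}\frac{2\Delta_\varepsilon(x)}{|x|^2},\qquad \kappa(d)=\lim_{\varepsilon\downarrow0}\kappa_\varepsilon(d).$$

We call $\kappa(d)$ the *drift* of $S$ in the direction $d$.

The integrals are unchanged by increasing reparametrizations. The segment from $0$ to $x$ gives $\Delta_\varepsilon(x)\le\varepsilon|x|$. Any two of the functions $\Delta_\varepsilon$ are within a constant factor of each other, so every $\kappa_\varepsilon(d)$ is finite if $\kappa(d)$ is. Separating $\gamma'$ into its radial and transverse parts, we find that

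$$|\gamma'|\le|\gamma|'+2a(\gamma,\gamma'),\qquad |\gamma|\,|\hat\gamma'|\le a(\gamma,\gamma')\tag{1}$$

almost everywhere on $\{\gamma\ne0\}$. Since $\gamma'=0$ almost everywhere on $\{\gamma=0\}$, a path from $0$ to $x$ has length at most $|x|+2A(\gamma)$.

**2.4 Definition.** The set $S$ is *solid* if near $0$ it lies in a $C^2$ submanifold of dimension $\dim T$. A closed convex cone $C$ is *admissible* for a unit vector $d\in K$ if either $C=R_+d$, or else $S$ is solid and $d\in C\subseteq T$.

A set is solid if $T$ has interior points. Convex sets are solid, and so are sets defined by finitely many $C^2$ constraints under the Mangasarian–Fromovitz condition.

For a solid set, let $V$ be the span of $T$ and let $P$ be the orthogonal projection onto $V$. Near $0$ the manifold is the graph of a $C^2$ map $\varphi:V\to V^\perp$ with $\varphi(0)=0$ and $\varphi'(0)=0$. Put $\Phi(x)=x+\varphi(Px)$. Near $0$, the set $S_0=\Phi^{-1}(S)$ lies in $V$, and its Clarke tangent cone is $T$. We apply in $V$ a theorem of Rockafellar [**13**, Theorem 2]: for each $v$ in the relative interior $\operatorname{ri}T$ there is $\delta>0$ such that

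$$y+\tau u\in S_0\quad\text{if } y\in S_0,\ u\in V,\ |y|\le\delta,\ |u-v|\le\delta,\ 0\le\tau\le\delta.\tag{2}$$

The first lemma shows that a nearly optimal path keeps its direction, apart from a negligible initial arc.

**2.5 LEMMA.** *Suppose that $\kappa(d)<\infty$, and let $\varepsilon,\rho>0$. If $x\in S$ and if $r=|x|$ and $|\hat x-d|$ are small enough, then there is a path $\gamma$ in $U(d,\rho)$ from a point of norm $r^{5/2}$ to $x$ with $J_\varepsilon(\gamma)\le\Delta_\varepsilon(x)+r^3$.*

PROOF. There is $\rho_0>0$ such that $\Delta_\varepsilon(y)=O(|y|^2)$ on $S\cap U(d,\rho_0)$. Choose a path $\gamma$ on $[0,1]$ from $0$ to $x$ with $J_\varepsilon(\gamma)\le\Delta_\varepsilon(x)+r^3$. Then $A(\gamma)$ and $E(\gamma)$ are $O(r^2)$, and so $|\gamma|\le2r$.

Let $t_0$ and $t_1$ be the last times at which $|\gamma|$ equals $r^{5/2}$ and $r^{3/2}$, respectively. By (1), the variation of $\hat\gamma$ on $[t_1,1]$ is $O(r^{1/2})$. Let $t_2$ be the first time in $[t_1,1]$ at which $\gamma\in S$. Then $|\gamma(t_2)|\le r^{3/2}+E(\gamma)\le2r^{3/2}$, and $\gamma(t_2)\in S\cap U(d,\rho_0)$. Since $\Delta_\varepsilon(x)\le\Delta_\varepsilon(\gamma(t_2))+J_\varepsilon(\gamma|_{[t_2,1]})$, we have

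$$J_\varepsilon(\gamma|_{[0,t_2]})\le\Delta_\varepsilon(\gamma(t_2))+r^3=O(r^3).$$

By (1) again, the variation of $\hat\gamma$ on $[t_0,t_1]$ is $O(r^{1/2})$. Hence $\gamma|_{[t_0,1]}$ is the required path. ∎

For a unit vector $d\in K$, we denote the modulus of quadratic growth of a function $g$ by

$$q(g,d)=\liminf_{x\to_d0,\ x\in S}\frac{2(g(x)-g(0))}{|x|^2}.$$

**2.6 LEMMA.** *Suppose that $\kappa(d)<\infty$, that $h$ is Lipschitzian near $0$, and that $\Lambda,\varepsilon,\rho>0$. Suppose that, for all $y\in U(d,\rho)$ and $w\in\partial h(y)$,*

$$|w|\le\Lambda,\qquad w\cdot y\ge-\varepsilon\Lambda|y|,\qquad\text{and}\qquad w\cdot y\ge0\ \text{ if } y\in S.\tag{3}$$

*Then $q(h,d)\ge-\Lambda\kappa_\varepsilon(d)$.*

PROOF. Take the path $\gamma$ of Lemma 2.5. Projecting onto $R_+\gamma$, write $\gamma'=s\hat\gamma+z$ with $0\le s\le|\gamma'|$ and $|z|=a(\gamma,\gamma')$. By 2.1(b) and (3), $(h\circ\gamma)'$ is almost everywhere at least $-\Lambda|z|$ where $\gamma\in S$, and at least $-\Lambda|z|-\varepsilon\Lambda|\gamma'|$ elsewhere. Hence

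$$h(x)-h(0)\ge-\Lambda J_\varepsilon(\gamma)-O(r^{5/2})\ge-\Lambda\Delta_\varepsilon(x)-o(r^2).\qquad∎$$

**2.7 THEOREM.** *Let $d$ be a unit vector in $K$ with $\kappa(d)<\infty$, and let $C$ be admissible for $d$. If $g$ passes the test $(S,C,\mu)$, then*

$$q(g,d)>\mu-\kappa(d)\operatorname{lip}g.\tag{4}$$

PROOF. We first make the hypotheses uniform. There exist $\mu_1>\mu$ and $\beta>0$ such that the function $h(x)=g(x)-g(0)-(\mu_1/2)|x|^2$ satisfies

$$w\cdot y\ge0\quad\text{if } y\in S,\ 0<|y|<\beta,\ \operatorname{dist}(\hat y,C)<\beta,\ w\in\partial h(y),\ \operatorname{dist}(w,C^*)<\beta.\tag{5}$$

Otherwise we could take $\mu_1=\mu+1/k$ and $\beta=1/k$ and extract sequences which violate 2.2(b). In the same way, 2.2(a) shows that for each $\alpha>0$ there is $\beta_1>0$ such that

$$w\cdot y\ge-\alpha|y|\quad\text{if } 0<|y|<\beta_1,\ \operatorname{dist}(\hat y,C)<\beta_1,\ w\in\partial h(y).\tag{6}$$

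Since $q(g,d)=\mu_1+q(h,d)$, it is enough to prove that $q(h,d)\ge-\Lambda\kappa_\varepsilon(d)$ for all $\Lambda>\operatorname{lip}g$ and $\varepsilon>0$. Fix such numbers.

Suppose that $C=R_+d$, so that $C^*=\{w:w\cdot d\ge0\}$. By 2.2(a), if $\rho$ is small, every $w\in\partial h(y)$ with $y\in U(d,\rho)$ satisfies $\operatorname{dist}(w,C^*)<\beta$. Thus (5) and (6) give (3), and Lemma 2.6 finishes this case.

Now suppose that $S$ is solid and $d\in C\subseteq T$. We shall construct a minorant of $h$ to which Lemma 2.6 applies. With $\Phi$ and $S_0$ as in 2.4, put

$$h_0=h\circ\Phi,\qquad X(y)=\Phi'(y)^{-1}\Phi(y).$$

The field $X$ is $C^1$, with $X(0)=0$ and $X'(0)=I$. The generalized gradients of $h_0$ at $y$ are the vectors $p=\Phi'(y)^{T}w$ with $w\in\partial h(\Phi(y))$, and for these $p\cdot X(y)=w\cdot\Phi(y)$. Hence, after $\beta$ and $\beta_1$ are decreased, (5) and (6) hold for $h_0$ and $S_0$, with $p\cdot X(y)$ on the left. We use them in this form from now on.

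Put

$$\eta=\min(\Lambda,\beta/2),\qquad M=4\Lambda/\eta,\qquad\alpha=\varepsilon\Lambda/(6M).$$

Take $\beta_1\le\min(\beta,1)$ as in (6), and let $\theta=\beta_1/(9M^2)$. Then $\theta\Lambda\le\eta/4$. Choose $v\in\operatorname{ri}T$ with $|v|\le1$, and put $\zeta(c)=c+\theta|c|v$ for $c\in C$. The vectors $\zeta(c)$ with $|c|=1$ form a compact subset of $\operatorname{ri}T$. By (2), there is $\delta>0$ such that

$$x+\zeta(c)\in S_0\quad\text{if } x\in S_0,\ c\in C,\ |x|\le\delta,\ |c|\le\delta.\tag{7}$$

We may suppose that $h_0$ has Lipschitz constant $\Lambda$ on the ball of radius $4\delta$. By (6) and the mean value theorem, we may also suppose that $h_0(c)\ge-\eta|c|/4$ for $c\in C$ with $|c|\le\delta$. For $|x|\le\delta$, define

$$H(x)=\min\{h_0(x+\zeta(c))+\eta|c|:c\in C,\ |c|\le\delta\}.$$

Then $H$ has Lipschitz constant $\Lambda$, and $H(x)\le h_0(x)\le\Lambda|x|$. The quantity being minimized is at least $\eta|c|/2-\Lambda|x|$. Therefore $H(0)=0$, and every minimizer satisfies $|c|\le M|x|$.

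Let $x$ be a point near $0$ at which $p=\nabla H(x)$ exists. Let $c$ be a minimizer and put $y=x+\zeta(c)$. Since $H(x+z)-H(x)\le h_0(y+z)-h_0(y)$ for small $z$, we have $p\in\partial h_0(y)$. For $c_1\in C$ near $c$ we also have

$$H(y-\zeta(c_1))\le h_0(y)+\eta|c_1|=H(x)+\eta(|c_1|-|c|).$$

Taking $c_1=c+te$ with $e\in C$ and letting $t\downarrow0$, we get $p\cdot e\ge-(\eta+\theta\Lambda)|e|$. Taking $c_1=(1-t)c$, we get $p\cdot\zeta(c)\le-\eta|c|$. Thus

$$|c|\le M|x|,\quad p\in\partial h_0(x+\zeta(c)),\quad\operatorname{dist}(p,C^*)\le5\eta/4,\quad p\cdot\zeta(c)\le-\eta|c|.\tag{8}$$

These relations are preserved under limits. By 2.1(a), for *every* $x$ near $0$, the set $\partial H(x)$ is the convex hull of vectors $p$ which satisfy (8) for some $c\in C$.

Let $x\in U(d,\rho)$, where $\rho<\beta_1/(8M)$ is small. Let $p$ and $c$ satisfy (8), and put $y=x+\zeta(c)$. Then $|y-x|\le2|c|$ and $|y|\le3M|x|$. Since $X'$ is continuous and $X'(0)=I$, for small $\rho$ we have $|X(y)|\le2|y|$ and $|X(y)-X(x)-\zeta(c)|\le\eta|c|/(2\Lambda)$. It follows that

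$$p\cdot X(x)\ge p\cdot X(y)+\eta|c|/2.\tag{9}$$

If $|y|\le|x|/(4M)$, then $|c|\ge|x|/4$ and $|p\cdot X(y)|\le\eta|x|/8$, so (9) gives $p\cdot X(x)\ge0$. If $|y|>|x|/(4M)$, we compare $y$ with the point $|x|d+c$ of $C$ and obtain

$$\operatorname{dist}(\hat y,C)\le4M(\rho+\theta M)<\beta_1.$$

Then (6) and (9) give $p\cdot X(x)\ge-\alpha|y|\ge-\varepsilon\Lambda|x|/2$. If moreover $x\in S_0$, then $y\in S_0$ by (7). Since $5\eta/4<\beta$, (5) and (9) then give $p\cdot X(x)\ge0$.

These inequalities are linear in $p$, so they hold for all $p\in\partial H(x)$. Consequently, for each $\Lambda_1>\Lambda$, the function $H\circ\Phi^{-1}$ satisfies (3) on some $U(d,\rho_1)$, with $\Lambda_1$ in place of $\Lambda$. It is a minorant of $h$ and it vanishes at $0$. Lemma 2.6 yields $q(h,d)\ge-\Lambda_1\kappa_\varepsilon(d)$, and we let $\Lambda_1\downarrow\Lambda$. ∎

**2.8 COROLLARY.** *Let $g$ be an auxiliary function and let $m\ge0$. Suppose that, for each unit vector $d\in K\cap L(f)$, we have $\kappa(d)<\infty$ and $g$ passes the test*

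$$(S,\ C(d),\ m+\kappa(d)\operatorname{lip}g)$$

*for some cone $C(d)$ admissible for $d$. Then $f(x)\ge f(0)+(m/2)|x|^2$ for all $x\in S$ near $0$.*

PROOF. Otherwise there are $z_k\in S$ with $z_k\to_d0$ for some $d\in K$ and $f(z_k)-f(0)<(m/2)|z_k|^2$. As in [**1**], the mean value theorem on the segments $[0,z_k]$ shows that $d\in L(f)$. Since $g\le f$ on $S$, we have $q(g,d)\le m$, contrary to (4). ∎

The set $R^n$ has zero drift, and for it every closed convex cone containing $d$ is admissible. If in this proof we apply Theorem 2.7 to $R^n$ instead of $S$, we obtain Chaney's theorem.

We now show that the correction term cannot be reduced on any set.

**2.9 THEOREM.** *Let $S$ be any closed set containing $0$, let $d$ be a unit vector in $K$, and let $\ell\ge0$ and $\mu_1\in R$. There is a locally Lipschitzian function $f$ on $R^n$, of class $C^\infty$ away from $0$, such that $\operatorname{lip}f\le\ell$,*

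$$\liminf_{y\to0}\nabla f(y)\cdot\hat y\ge0,\qquad\liminf_{y\to0,\ y\in S}\frac{\nabla f(y)\cdot y}{|y|^2}\ge\mu_1,\tag{10}$$

*and:*

(a) *if $\kappa(d)<\infty$, then $q(f,d)=\mu_1-\ell\kappa(d)$;*

(b) *if $\kappa(d)=\infty$, then $f$ is $C^1$, $\nabla f(0)=0$, and $q(f,d)=-\infty$.*

*In view of* (10), *$f$ passes the test $(S,C,\mu)$ for every closed convex cone $C$ and every $\mu<\mu_1$.*

PROOF. We begin with a single point. Let $0<\varepsilon\le1$, $r=|x|>0$ and $b<\Delta_\varepsilon(x)$. We claim that there is a $C^\infty$ function $\psi\ge0$, with compact support in $\{0<|y|<3r\}$, such that

$$\psi(x)>b,\qquad|\nabla\psi|\le1+\varepsilon,\qquad\nabla\psi(y)\cdot y\le\begin{cases}|y|^3,&y\in S,\\ \varepsilon|y|+|y|^3,&y\notin S.\end{cases}\tag{11}$$

Put $\omega_j=\varepsilon\min(1,jd_S)$ and $I_j(\gamma)=A(\gamma)+\int\omega_j(\gamma)|\gamma'|\,dt$. Let $u_j(y)$ be the infimum of $I_j$ over the paths from $0$ to $y$.

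We have $u_j(x)>b$ for some $j$. If not, there are paths $\gamma_j$ from $0$ to $x$ with $I_j(\gamma_j)\le b+1/j$. Their lengths are bounded, by (1). Parametrize them on $[0,1]$ with constant speed, and let $\gamma$ be the uniform limit of a subsequence. Since $I_i\le I_j$ for $i\le j$, 2.1(c) gives $I_i(\gamma)\le b$ for every $i$. As $S$ is closed, monotone convergence gives $J_\varepsilon(\gamma)\le b$, a contradiction.

Fix such a $j$ and write $u=u_j$, $\omega=\omega_j$. We have $u(0)=0$ and $u(x)\le r$. Appending a segment to a path shows that $u$ has Lipschitz constant $1+\varepsilon$. Appending an outward radial segment shows that $\nabla u(y)\cdot y\le\omega(y)|y|$ wherever the gradient exists. Choose $s>0$ with $u(x)-s>b$, and put

$$\tilde u(y)=\max\{0,\min\{u(y)-s,\ 2r-|y|\}\}.$$

This function vanishes near $0$ and for $|y|\ge2r$, and $\tilde u(x)>b$. Almost everywhere its gradient is $0$, $\nabla u(y)$ or $-\hat y$, so it satisfies the same two gradient bounds as $u$.

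Let $\psi$ be the convolution of $\tilde u$ with a nonnegative mollifier of radius $\tau$. Then

$$\nabla\psi(y)\cdot y\le\sup_{|z-y|\le\tau}\omega(z)|z|+2\tau.$$

For small $\tau$ the supports lie in a fixed compact set which omits $0$, and on this set the right side is at most $\omega(y)|y|+|y|^3$. Thus (11) holds for small $\tau$.

If $\kappa(d)=0$, the function $(\mu_1/2)|y|^2$ proves the theorem. Otherwise choose $0<c_k<\kappa(d)$ with $c_k\to\kappa(d)$. Since $\kappa_{1/k}(d)>c_k$, there are points $x_k\in S\cap U(d,1/k)$, as near to $0$ as we wish, with $\Delta_{1/k}(x_k)>c_k|x_k|^2/2$. Let $\psi_k$ satisfy (11) for $x=x_k$, $\varepsilon=1/k$ and $b=c_k|x_k|^2/2$. Choosing the $x_k$ in succession, we make the supports disjoint.

Put $\ell_k=\ell$ in case (a) and $\ell_k=c_k^{-1/2}$ in case (b), and define

$$f(y)=(\mu_1/2)|y|^2-\sum_k\ell_k\psi_k(y).$$

The sum is locally finite away from $0$, and $\psi_k(y)\le2|y|$. By (11), $f$ is locally Lipschitzian, satisfies (10), and has $\limsup_{y\to0}|\nabla f(y)|\le\lim\ell_k$. Also $2f(x_k)/|x_k|^2\le\mu_1-\ell_kc_k$. This proves (b), and the inequality "$\le$" in (a). The reverse inequality follows from Theorem 2.7 with $C=R_+d$. ∎

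By a *choice of cones* we mean an assignment of a closed convex cone $C(d)\ni d$ to each unit vector $d\in K$. The feasible form *holds* for such a choice if it is true for all $f$, $g$ and $m$.

**2.10 COROLLARY.** *For any closed set $S$ containing $0$, the following are equivalent:*

(i) *$\kappa(d)=0$ for every unit vector $d\in K$;*

(ii) *the feasible form holds for every choice of admissible cones;*

(iii) *the feasible form holds for the choice $C(d)=R_+d$;*

(iv) *the feasible form holds for at least one choice of cones, admissible or not.*

*If only auxiliary functions with $\partial g(0)=\{0\}$ are allowed, the equivalence holds with "$\kappa(d)<\infty$" in* (i).

PROOF. Corollary 2.8 shows that (i) implies (ii), and clearly (ii) implies (iii) and (iii) implies (iv). If $\kappa(d)>0$, take $f=g$ from Theorem 2.9 with $\ell=1$ and $0<\mu_1<\kappa(d)$. This function passes every test $(S,C,0)$, but $q(f,d)<0$. Hence (iv) fails. The last assertion follows in the same way from Corollary 2.8 and Theorem 2.9(b). ∎

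The next two examples show why the cones in (ii) must be restricted.

**2.11 EXAMPLE.** The inclusion $C\subseteq T$ cannot be dropped. Let $S=R\times\{0\}$, which is solid and has zero drift, and let $f(s,y)=|y-s^2|-2s^2$. Every $w\in\partial f(s,y)$ satisfies $w\cdot(s,y)\ge-5s^2$, so 2.2(a) holds for $C=R^2$. At feasible points other than $0$, the second component of the gradient is $-1$. Since $C^*=\{0\}$, condition 2.2(b) holds vacuously. Yet $f(s,0)=-s^2$.

**2.12 EXAMPLE.** In Definition 2.4, $C^2$ cannot be replaced by $C^1$. Put $\phi(s)=s^5\exp(is^{-3})$ for $s>0$ and $\phi(s)=0$ for $s\le0$. Let $\Gamma$ be the graph of $\phi$ in $R\times\mathbb C=R^3$. We have $|\phi'(s)|\sim3s$ as $s\downarrow0$.

The drift of $\Gamma$ in the direction $(1,0)$ is at least $3$. To see this, consider a path $\gamma$ from $0$ to $(r,\phi(r))$ with $J_\varepsilon(\gamma)=O(r^2)$, and let $s(t)$ be its first coordinate. Almost everywhere on $\{\gamma\in\Gamma,\ 0<s\le r\}$ we have $\gamma'=s'(1,\phi'(s))$, and so $a(\gamma,\gamma')\ge(3-o(1))s|s'|$. The function $s$ takes every value in $[0,r]$, and the values which it takes while $\gamma\notin\Gamma$ form a set of measure at most $E(\gamma)=O(r^2)$. Hence $A(\gamma)\ge(3-o(1))r^2/2$, as required. Let $F(s,z)$ be the function given for $\Gamma$ by Theorem 2.9 with $\ell=\mu_1=1$. It has no local minimum on $\Gamma$ at $0$.

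Now take a smooth function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$. Let

$$S=\{(s,\ \chi(y/s^3)\phi(s),\ y):s,y\in R\}\subseteq R^4,$$

where the middle entry is $0$ for $s\le0$. The partial derivatives of that entry are $O(|s|)$. So $S$ is a $C^1$ surface, and $K=T$ is the $(s,y)$-plane. The points of $S$ with $s\le0$ or $|y|\ge s^3$ are joined to $0$ by segments in $S$, and every other point of $S$ near $0$ is within $O(s^3)$ of one of these. Thus $S$ has zero drift.

Let $f(s,z,y)=F(s,z)+|y|$. By (10), 2.2(a) holds in all directions. Suppose that $x_k\in S$ and that $w_k\in\partial f(x_k)$ tends to a point of $T^*=T^\perp$. The last coordinate of $x_k$ must then vanish for large $k$, so that $x_k\in\Gamma\times\{0\}$. By (10), $f$ passes the test $(S,T,0)$. But $0$ is not a local minimizer of $f$ on $S$.

## 3. Sets whose drift is controlled by chords.

**3.1 REMARKS.** For two classes of sets, the paths in Definition 2.3 can be eliminated. Put

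$$D(x)=\max_{0\le t\le1}d_S(tx),\qquad\sigma(d)=\limsup_{x\to_d0,\ x\in S}\frac{2D(x)}{|x|^2}.$$

Some restriction on $S$ is needed, since the curve $\Gamma$ of Example 2.12 has $\sigma=0$ and positive drift.

We use the following properties of semialgebraic sets [**6**, §4]. A semialgebraic multifunction has a semialgebraic selection. A semialgebraic function of one variable is $C^1$ and monotone on each piece of a finite partition into points and open intervals. In a semialgebraic family of functions, the number of pieces is bounded. These properties, and hence the results below, hold in every o-minimal structure on the real field.

**3.2 THEOREM.** *Suppose either that $S$ is semialgebraic, or that $S$ is solid and tangentially regular. Then there is a constant $N$, depending on $S$, such that*

$$\sigma(d)\le\kappa(d)\le N\sigma(d)$$

*for every unit vector $d\in K$.*

PROOF. For the first inequality we may assume that $\kappa(d)<\infty$. Fix $\varepsilon>0$ and a small $\rho>0$. Let $\gamma$, defined on $[t_0,1]$, be the path to $x$ given by Lemma 2.5. It suffices to prove that

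$$d_S(s\hat x)\le r^{5/2}+J_\varepsilon(\gamma)\qquad(0<s<r),\tag{12}$$

for then $\sigma(d)\le\kappa_\varepsilon(d)$. This is clear if $s\le r^{5/2}$. Otherwise let $t_1$ be the last time at which $|\gamma|=s$. By (1),

$$|s\hat\gamma(t)-s\hat x|\le A(\gamma|_{[t,1]})\qquad(t_1\le t\le1).\tag{13}$$

Suppose that $S$ is tangentially regular. Then $d\in T$, which means that $w\cdot d\le0$ for all $w\in\partial d_S(0)$ [**4**, §2.4]. For small $\rho$ we therefore have $w\cdot\hat y\le\varepsilon$ whenever $y\in U(d,\rho)$ and $w\in\partial d_S(y)$. As in Lemma 2.6, it follows that $(d_S\circ\gamma)'\le a(\gamma,\gamma')+\varepsilon|\gamma'|$ almost everywhere. Moreover $(d_S\circ\gamma)'=0$ almost everywhere on $\{\gamma\in S\}$. Thus

$$d_S(\gamma(t_1))\le r^{5/2}+J_\varepsilon(\gamma|_{[t_0,t_1]}),$$

and (13) with $t=t_1$ gives (12).

Suppose that $S$ is semialgebraic. We claim that every $y\in S$ near $0$ satisfies

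$$d_S(ty)\le\varepsilon(1-t)|y|\qquad(0\le t\le1).\tag{14}$$

If not, there is a semialgebraic curve $y(\tau)=\tau e(\tau)$ in $S$, with $|e(\tau)|=1$ and $0<\tau<\tau_0$, at each point of which (14) fails. Near $0$ the coordinates of $e$ are $C^1$, monotone and bounded, so $|e'|$ is integrable. The function $\tau|e'(\tau)|$ is monotone near $0$, and so it must tend to $0$. For small $\tau$ and $0<t\le1$ we get

$$d_S(ty(\tau))\le t\tau|e(\tau)-e(t\tau)|\le\int_{t\tau}^{\tau}u|e'(u)|\,du\le\varepsilon(1-t)\tau,$$

a contradiction. Now let $y$ be the first point of $S$ which $\gamma$ meets at or after time $t_1$. Then $s\le|y|\le s+E(\gamma)$. By (14), $d_S(s\hat y)\le\varepsilon E(\gamma)$, and (13) gives (12).

For the second inequality we may assume that $\sigma(d)<\infty$. We show that there is $N_1$, independent of $d$, with the following property. As $x\to_d0$ in $S$, there are a point $x^-\in S$ and a path $\gamma$ from $x^-$ to $x$ such that

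$$|x^--x/2|+J_1(\gamma)\le N_1D(x)+o(|x|^2).\tag{15}$$

Write $r=|x|$ and $D=D(x)$, so that $D=O(r^2)$. We shall use arcs $\gamma(t)=tx+e(t)$ with $1/2\le t\le1$. For such an arc,

$$a(\gamma,\gamma')\le|\gamma'-\gamma/t|\le|e'|+2|e|.$$

For a segment, $J_1$ is at most twice the length.

In the semialgebraic case, let $\pi(y)$ be a semialgebraic selection of a point of $S$ nearest to $y$. Put $e(t)=\pi(tx)-tx$, so that $|e|\le D$. The interval $[1/2,1]$ splits into a bounded number of points and open intervals on which the coordinates of $e$ are $C^1$ and monotone. On each of these intervals, $\int|e'|\le2nD$. Join the resulting points and arcs of $S$ in order by segments, each of length at most $2D$. This gives (15) with $x^-=\pi(x/2)$.

In the solid case we use the notation of 2.4. After multiplying a vector $v\in\operatorname{ri}T$ by a large number, we may suppose that (2) holds for all $u\in V$ with $|u-v|\le1$. The point $tPx$ is within $D$ of $S_0$, and so $\xi_t=tPx+Dv$ belongs to $S_0$. The arc $\Phi(\xi_t)=tx+e(t)$ lies in $S$, and

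$$e(t)=Dv+\varphi(\xi_t)-t\varphi(Px).$$

With $z_0=\frac12\varphi''(0)(d,d)$, Taylor's formula gives

$$e(t)=Dv-t(1-t)r^2z_0+o(r^2),\qquad e'(t)=(2t-1)r^2z_0+o(r^2),$$

uniformly in $t$. The distance from $x/2$ to the graph of $\varphi$ is $r^2|z_0|/4+o(r^2)$, and it is at most $D$. Hence $|e|$ and $|e'|$ are at most $(|v|+4)D+o(r^2)$. We follow the arc and then the segment from $x+e(1)$ to $x$. This gives (15).

Finally, let $c>N_1\sigma(d)$. The right side of (15) is at most $c|x|^2/2$ on some $S\cap U(d,\rho)$. Start from a point $x_0\in S\cap U(d,\rho/2)$ of small norm, and put $x_{j+1}=x_j^-$. As long as $x_j\in U(d,\rho)$, we have

$$|x_j|/3\le|x_{j+1}|\le2|x_j|/3,\qquad|\hat x_{j+1}-\hat x_j|=O(|x_j|).$$

So all the $x_j$ stay in $U(d,\rho)$. Since $\Delta_1(x_j)\le|x_j|\to0$, joining the paths gives

$$\Delta_1(x_0)\le\sum_jc|x_j|^2/2\le c|x_0|^2.$$

Thus $\kappa(d)\le\kappa_1(d)\le2c$, and we may take $N=2N_1$. ∎

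**3.3 COROLLARY.** *If $S$ is semialgebraic, the feasible form holds for some choice of cones (equivalently, for rays) if and only if*

$$\max_{0\le t\le1}d_S(tx)=o(|x|^2)\qquad\text{as } x\to0 \text{ in } S.\tag{16}$$

*If $S$ is solid and tangentially regular, the feasible form holds for the choice $C(d)=K$ if and only if* (16) *holds.*

PROOF. By compactness of the unit sphere, (16) says that $\sigma(d)=0$ for every unit vector $d\in K$. Apply Theorem 3.2 and Corollary 2.10. ∎

The choice $C(d)=K$ is the one made in Corollary 2.7 and Example 2.11 of [**1**]. We have not decided whether (16) suffices for this choice on tangentially regular semialgebraic sets which are not solid.

**3.4 EXAMPLE.** Positive drift can be invisible both to parabolic arcs and to smooth functions. Let $S$ be the plane with the thin region

$$\{(s,y):s>0,\ s^{3/2}<y<s^{3/2}+s^2\}$$

removed. Then $K=R^2$, and every arc $td+t^2z$ with $d\ne0$ lies in $S$ for small $t\ge0$. Clearly $D(x)\le|x|^2$. If $x=(s,s^{3/2})$ and $t=1-\sqrt s$, the point $tx$ lies $(\frac12+o(1))s^2$ above the lower edge of the removed region. Hence $\sigma((1,0))\ge1$. By Theorem 3.2, the drift is finite in all directions and positive in one. So the feasible form fails on $S$ for every choice of cones.

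It is nevertheless true, with rays, whenever $f=g$ is $C^1$. Indeed, 2.2(a) on $K\cap L(f)$ then forces $\nabla f(0)=0$, and Corollary 2.8 applies with $\operatorname{lip}g=0$.

## 4. Sets defined by finitely many smooth constraints.

**4.1 REMARKS.** Suppose that, near $0$,

$$S=\{x:g_i(x)\le0\ \ (i\in I),\quad g_i(x)=0\ \ (i\in I_0)\},$$

where $I$ and $I_0$ are disjoint finite sets and the $g_i$ are $C^2$. We discard the inactive constraints, so that every $g_i(0)=0$. We assume that the vectors $n_i=\nabla g_i(0)$ are linearly independent. Then $S$ is solid and tangentially regular. For a unit vector $d\in K$, put

$$I(d)=\{i\in I:n_i\cdot d=0\},\qquad b_i=\tfrac12\,d\cdot\nabla^2g_i(0)d.$$

**4.2 THEOREM.** *Under the assumptions of* 4.1,

$$\kappa(d)=\min\{|z|:\ n_i\cdot z+b_i\ge0\ \ (i\in I(d)),\quad n_i\cdot z+b_i=0\ \ (i\in I_0)\}.$$

*In particular, $\kappa(d)=0$ if and only if $b_i\ge0$ for $i\in I(d)$ and $b_i=0$ for $i\in I_0$.*

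PROOF. Let $z$ attain the minimum and put $\nu=|z|$. By the inverse function theorem there is a local $C^2$ diffeomorphism $\Psi$ with $\Psi(0)=0$, with $\Psi'(0)$ the identity, and with $g_i(\Psi(\xi))=n_i\cdot\xi$ for all $i$. Differentiating twice, we see that $z_0=\frac12\Psi''(0)(d,d)$ satisfies $n_i\cdot z_0+b_i=0$.

Let $x=\Psi(\xi)\to_d0$ in $S$, and put $r=|\xi|$. For $0\le t\le1$, define

$$\xi_t=t\xi-t(1-t)r^2(z-z_0),\qquad\gamma(t)=\Psi(\xi_t).$$

The constraints in $I(d)\cup I_0$ hold along $\gamma$ by the choice of $z$. The others hold for small $r$, because for them $n_i\cdot d<0$. So $E(\gamma)=0$. We have $\xi_t'-\xi_t/t=tr^2(z-z_0)$, and $\xi_t=tr(d+o(1))$ uniformly in $t$. Hence

$$\gamma'-\gamma/t=\Psi'(\xi_t)(\xi_t'-\xi_t/t)+\frac{\Psi'(\xi_t)\xi_t-\Psi(\xi_t)}{t}=tr^2(z+o(1)).$$

Thus $A(\gamma)\le(\nu+o(1))r^2/2$, and $\kappa(d)\le\nu$.

By convex duality there are multipliers $\lambda_i$, $i\in I(d)\cup I_0$, nonnegative on $I(d)$, such that $u=\sum\lambda_in_i$ has $|u|\le1$ and $\nu=-\sum\lambda_ib_i$. Let $g(x)=-u\cdot x$. As $x\to_d0$,

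$$\sum\lambda_ig_i(x)=-g(x)-(\nu+o(1))|x|^2.$$

The left side is nonpositive on $S$. Since $\nabla g(x)\cdot x=g(x)$ and $u\cdot d=0$, it follows that $g$ passes the test $(S,R_+d,\mu)$ for every $\mu<-\nu$. The left side vanishes along the feasible curve $\Psi(td)$, so $q(g,d)\le-2\nu$. Theorem 2.7 now gives $-2\nu\ge-\nu-\kappa(d)$, that is, $\kappa(d)\ge\nu$. ∎

**4.3 EXAMPLE.** In Chaney's example [**1**, 2.11], the set $S$ is given near $0$ by $s^4-s^2-y\le0$, and $f(s,y)=3s^2+(2y+1)^2$. For $d=(1,0)$, Theorem 4.2 gives $\kappa(d)=1$, and $\operatorname{lip}f=4$. At a point $x=(s,y)$ of $S$,

$$\nabla f(x)\cdot x=6s^2+8y^2+4y\ge2|x|^2,$$

and the constant $2$ is approached along the boundary. (The value $4$ printed in [**1**] should read $2$; the conclusion drawn there is unaffected.) So $f$ passes the test $(S,K,\mu)$ for every $\mu<2$, and (4) gives

$$q(f,d)\ge2-4\cdot1=-2.$$

Along the boundary, $f=1-s^2+O(s^4)$. Hence $q(f,d)=-2$, and the example loses the full amount that Theorem 2.7 allows.

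## REFERENCES

1. R. W. Chaney, *A general sufficiency theorem for nonsmooth nonlinear programming*, Trans. Amer. Math. Soc. **276** (1983), 235–245.

2. N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, *Second order optimality conditions for strong local minimizers via subgradient graphical derivative*, arXiv:1903.05746.

3. C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, arXiv:1707.07579.

4. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.

5. G. P. Crespi, I. Ginchev and M. Rocca, *Minty variational inequalities, increase-along-rays property and optimization*, J. Optim. Theory Appl. **123** (2004), 479–496.

6. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

7. D. Drusvyatskiy and A. D. Ioffe, *Quadratic growth and critical point stability of semi-algebraic functions*, Math. Programming **153** (2015), 635–653.

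8. J.-B. Hiriart-Urruty, *Extension of Lipschitz functions*, J. Math. Anal. Appl. **77** (1980), 539–554.

9. L. R. Huang and K. F. Ng, *Second-order necessary and sufficient conditions in nonsmooth optimization*, Math. Programming **66** (1994), 379–402.

10. A. D. Ioffe, *On lower semicontinuity of integral functionals. I*, SIAM J. Control Optim. **15** (1977), 521–538.

11. P. Q. Khanh and F. Lara, *Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity*, arXiv:2510.24981.

12. P.-L. Lions, *Generalized solutions of Hamilton–Jacobi equations*, Pitman, Boston, 1982.

13. R. T. Rockafellar, *Clarke's tangent cones and the boundaries of closed sets in $R^n$*, Nonlinear Anal. **3** (1979), 145–154.

14. M. Studniarski, *A simple derivation of sufficient conditions for a local minimum of a Lipschitzian function*, Demonstratio Math. **22** (1989), no. 1.

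15. H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.
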